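\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\food}{\mathrm{food}}
\newcommand{\air}{\mathrm{air}}
\newcommand{\evap}{\mathrm{evap}}
\newcommand{\amb}{\mathrm{amb}}

\numberwithin{equation}{section}

\title{Submodularity for Interconnected Refrigeration Systems:\\ A Short Proof for the Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supermarket refrigerator saves energy by opening only some of its expansion valves, and a greedy rule chooses them nearly optimally. This guarantee rests on a theorem of Yang (2016): in a linear thermal model with constant ambient temperature and constant nonpositive evaporation temperature, the reduction in overheating cost is a monotone submodular function of the set of open valves. This paper gives a short, self-contained proof of that theorem under the same assumptions. We treat the evaporators as heat reservoirs inside the network, so that a valve affects nothing but one initial value. The benefit of opening a valve is then an explicit integral, from which monotonicity and submodularity can both be read off. The proof needs no comparison theorem for control systems and no composition rule for submodular functions.
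\end{abstract}

\section{Introduction}

The display cases of a supermarket refrigerator exchange heat with their neighbors. Opening one expansion valve therefore cools several cases, and the best valves to open cannot be chosen one case at a time. Yang \cite{Yang} proposed an online controller that selects them greedily. Its $(1-\frac1e)$ performance guarantee follows from the main theorem of that paper \cite[Theorem~2]{Yang}, which says that the value of a set of open valves is monotone and submodular. The theorem concerns a linear model in which the ambient and evaporation temperatures are constant over a control period and the latter is nonpositive.

The original proof has three parts. First, it shows that temperatures are ordered by the valve inputs. For this it invokes the monotonicity test of Angeli and Sontag \cite{AS}, which they derive from a tangent-cone criterion and an invariance theorem for differential inclusions. Second, it uses superposition to show that temperatures are modular in the set of open valves. Third, it passes from temperatures to costs by concavity.

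This paper proves the same theorem by first removing the input from the system. Once the ambient air and the evaporators are counted as nodes of the network, the dynamics read $\dot z=Lz$ with the same matrix $L$ for every choice of valves. This has two advantages. $(i)$ The first two parts above become a single observation: the temperature drop caused by a valve is a fixed multiple of an entry of the nonnegative matrix $e^{tL}$. $(ii)$ This drop enters the marginal benefit only as a limit of integration, while the valves already open enter only through the integrand, so both conclusions follow by inspection. The only outside facts used are the fundamental theorem of calculus and the formula $z(t)=e^{tL}z(0)$, where $e^{tL}=\lim_{N\to\infty}(I+tL/N)^N$.

\subsection{Related Work}

The model, the objective and the theorem are from \cite{Yang}, which adapts the benchmark of Larsen, Izadi-Zamanabadi and Wisniewski \cite{Larsen}. We know of no other published proof of the theorem. The idea of combining linearity, order and convexity is also due to \cite{Yang}.

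Our tools are classical. Appending a constant input to the state is a standard device in sampled-data control; see, e.g., \cite{VanLoan}. A matrix with nonnegative off-diagonal entries has a nonnegative exponential, a basic fact about positive systems \cite{FR} whose one-line proof we include. It is also well known that a concave function of a nonnegative modular function is submodular \cite{Lovasz}. Our integral formula is a direct form of this fact for the cost at hand.

The closest argument we know in another setting is that of Clark, Alomair, Bushnell and Poovendran \cite{Clark} for leader selection in consensus networks. They too use nodes held at constant values and a nonnegative matrix exponential. Their matrix changes with the selected set, and they proceed through a random-walk argument and a composition lemma. Here the matrix is fixed, and neither step is required. Our contribution is this shorter route to Yang's theorem, and not any one of its ingredients.

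\subsection{Outline}

Section~\ref{sec:model} recalls the model and the value function. Section~\ref{sec:sub} states the theorem and discusses its scope, and Section~\ref{sec:conc} concludes. The entire proof is in Appendix~\ref{app}.

\section{Interconnected Dynamics and the Value Function}\label{sec:model}

\subsection{Display Cases and Evaporators}

Let $\Omega:=\{1,\dots,n\}$ index the display cases and their valves, and shift time so that the control period is $[0,\tau]$. A set $X\subseteq\Omega$ of valves is held open during this period. Put $u_i=1$ for $i\in X$ and $u_i=0$ otherwise. Following \cite[(2.1)--(2.2)]{Yang}, the food and air temperatures obey
\begin{align}
C_{\food,i}\,\dot T_{\food,i}
&=k_{\food-\air}(T_{\air,i}-T_{\food,i}),\label{food}\\
C_{\air,i}\,\dot T_{\air,i}
&=k_{\food-\air}(T_{\food,i}-T_{\air,i})+k_{\amb-\air}(T_{\amb}-T_{\air,i})\notag\\
&\quad+k_{\air-\evap}(T_{\evap}u_i-T_{\air,i})+\sum_{j=1}^n k_{i,j}(T_{\air,j}-T_{\air,i}).\label{air}
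\end{align}
The heat capacities $C_{\food,i}$ and $C_{\air,i}$ are positive, and all heat transfer coefficients $k$ are nonnegative. The initial food and air temperatures are arbitrary measured values. These data and the constants $T_{\amb}$ and $T_{\evap}$ do not depend on $X$. As in \cite[Appendix~A]{Yang}, we assume that
\begin{equation}\label{cold}
T_{\evap}\le 0.
\end{equation}
At the reference suction pressure used in \cite{Yang}, $T_{\evap}$ is about $-18.8^\circ$C.

\subsection{Value of a Set of Valves}

Let $T_i^{\max}$ be the upper temperature limit of case $i$. With the valves in $X$ open, write
\[
y_i^X(t):=T_{\air,i}(t)-T_i^{\max}
\]
for the excess air temperature. The overheating cost and the value of $X$ are
\[
J(X):=\sum_{i=1}^n\int_0^\tau\big(y_i^X(t)\big)_+^2\,dt,
\qquad
\mathcal V(X):=J(\emptyset)-J(X),
\]
where $(y)_+:=\max\{y,0\}$. Given a budget $K$, the controller seeks to maximize $\mathcal V(X)$ subject to $|X|\le K$.

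\section{Submodular Optimization}\label{sec:sub}

Intuitively, a valve lowers each temperature by the same amount whichever other valves are open, and that drop is worth less when the case is already colder. The resulting statement is the following.

\begin{theorem}[{\cite[Theorem~2]{Yang}}]\label{main}
In the model of Section~\ref{sec:model}, including assumption \eqref{cold}, the function $\mathcal V$ is submodular and monotone. That is, whenever $X\subseteq Y\subseteq\Omega$,
\[
\mathcal V(X\cup\{a\})-\mathcal V(X)\ge \mathcal V(Y\cup\{a\})-\mathcal V(Y)
\quad\text{for all } a\in\Omega\setminus Y,
\]
and $\mathcal V(X)\le\mathcal V(Y)$.
\end{theorem}

\begin{proof}
Appendix~\ref{app} gives the argument in full.
\end{proof}

Nemhauser, Wolsey and Fisher \cite{NWF} showed that, for a monotone submodular function vanishing at $\emptyset$, $K$ greedy additions attain at least $1-\frac1e$ of the maximum over sets of size at most $K$. Theorem~\ref{main} therefore yields the guarantee of \cite{Yang} for the greedy choice of $K\le n$ valves.

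The remarks below describe the reach of the proof and are not used in it.

\begin{remark}[Other costs]
The proof applies to food temperatures as well, by reading a different row of $e^{tL}$. It thus covers both the air-temperature cost that defines the problem in \cite{Yang} and the food-temperature cost that appears in Appendix~C there. One may also replace $(\cdot)_+^2$ by any continuously differentiable, nondecreasing, convex function $\varphi$. The integrand in \eqref{gain} becomes $\varphi'(y_i^X(t)-s)$, which is again nonnegative and nondecreasing in $y_i^X(t)$.
\end{remark}

\begin{remark}[Several periods]
Divide $[0,\tau]$ into finitely many fixed periods, and let $X$ be a set of pairs (valve, period). Give each pair its own reservoir, connected to the corresponding case during that period only. The matrix $e^{tL}$ is then replaced by a product of such matrices, which is still nonnegative and independent of $X$. The rest of the proof is unchanged, so the value of a schedule is monotone and submodular in its set of pairs.
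\end{remark}

\begin{remark}[The sign of $T_{\evap}$]
Assumption \eqref{cold} cannot be dropped. Suppose that $T_{\evap}>0$, $k_{\air-\evap}>0$ and case $a$ starts above its limit. In \eqref{drop} we then have $g_{i,a}\le0$ for all $i$, and $g_{a,a}(t)=-T_{\evap}k_{\air-\evap}\,t/C_{\air,a}+O(t^2)<0$ for small $t>0$. Hence $\mathcal V(\{a\})<0=\mathcal V(\emptyset)$, and monotonicity fails.
\end{remark}

\section{Conclusions}\label{sec:conc}

For the linear refrigeration model with a constant nonpositive evaporation temperature, monotonicity and submodularity both follow from one formula for the marginal benefit of a valve. The formula comes from treating the valves as initial data of a closed heat network. It depends on the network matrix being the same for all choices of valves. We make no claim about models in which a valve changes a heat transfer coefficient or the evaporation temperature.

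\appendix

\section{Proof of Theorem~\ref{main}}\label{app}

\begin{proof}
Regard the ambient air and the $n$ evaporators as reservoirs, that is, as state variables with zero derivative:
\[
z:=(T_{\food},\,T_{\air},\,T_{\amb},\,T_{\evap}u_1,\dots,T_{\evap}u_n)\in\mathbb R^{3n+1}.
\]
Then \eqref{food}--\eqref{air} read $\dot z=Lz$, where $L$ does not depend on $X$. Each term on their right-hand sides has the form $k(z_q-z_p)$, with $k\ge0$ and $z_p$ the variable being differentiated, so $L$ is nonnegative off the diagonal. For $t\ge0$ and large $N$, the matrix $I+tL/N$ is therefore entrywise nonnegative, and hence so is $e^{tL}=\lim_{N\to\infty}(I+tL/N)^N$.

Opening one more valve $a\notin X$ changes only the coordinate $(\evap,a)$ of $z(0)$, from $0$ to $T_{\evap}\le0$. Since $z(t)=e^{tL}z(0)$,
\begin{equation}\label{drop}
y_i^{X\cup\{a\}}(t)=y_i^X(t)-g_{i,a}(t),
\qquad
g_{i,a}(t):=-T_{\evap}\,[e^{tL}]_{(\air,i),(\evap,a)}\ge0,
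\end{equation}
and $g_{i,a}$ does not depend on $X$. The fundamental theorem of calculus gives $(y)_+^2-(y-g)_+^2=\int_0^g2(y-s)_+\,ds$, so
\begin{equation}\label{gain}
\mathcal V(X\cup\{a\})-\mathcal V(X)
=\sum_{i=1}^n\int_0^\tau\!\int_0^{g_{i,a}(t)}2\big(y_i^X(t)-s\big)_+\,ds\,dt.
\end{equation}
The right-hand side is nonnegative, so $\mathcal V$ is monotone. Adding valves other than $a$ to $X$ leaves the limits of integration unchanged and, by \eqref{drop}, can only lower the integrand. Thus $\mathcal V$ is submodular.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AS}
D.~Angeli and E.~D. Sontag.
\newblock Monotone control systems.
\newblock {\em IEEE Transactions on Automatic Control}, 48(10):1684--1698, 2003.

\bibitem{Clark}
A.~Clark, B.~Alomair, L.~Bushnell, and R.~Poovendran.
\newblock Minimizing convergence error in multi-agent systems via leader selection: A supermodular optimization approach.
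\newblock arXiv:1306.4949, 2013.

\bibitem{FR}
L.~Farina and S.~Rinaldi.
\newblock {\em Positive Linear Systems: Theory and Applications}.
\newblock Wiley, 2000.

\bibitem{Larsen}
L.~F.~S. Larsen, R.~Izadi-Zamanabadi, and R.~Wisniewski.
\newblock Supermarket refrigeration system -- benchmark for hybrid system control.
\newblock In {\em Proceedings of the European Control Conference}, 2007.

\bibitem{Lovasz}
L.~Lov\'asz.
\newblock Submodular functions and convexity.
\newblock In {\em Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

\bibitem{NWF}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
\newblock An analysis of approximations for maximizing submodular set functions -- I.
\newblock {\em Mathematical Programming}, 14:265--294, 1978.

\bibitem{VanLoan}
C.~F. Van~Loan.
\newblock Computing integrals involving the matrix exponential.
\newblock {\em IEEE Transactions on Automatic Control}, 23(3):395--404, 1978.

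\bibitem{Yang}
I.~Yang.
\newblock Online combinatorial optimization for interconnected refrigeration systems: Linear approximation and submodularity.
\newblock arXiv:1604.06958, 2016.

\end{thebibliography}

\end{document}
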